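\documentclass[12pt,leqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.05in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem*{claim}{Claim}
\theoremstyle{remark}
\newtheorem*{remark*}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\PM}{\mathsf{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\dK}{d_{\mathrm{K}}}
\newcommand{\mn}[1]{\|#1\|_{e,\infty}}
\newcommand{\qv}[1]{\langle #1\rangle}

\title[Martingales with random quadratic variation]{A Berry-Esseen Bound for Vector-valued Martingales with Random Quadratic Variation}
\author{Claude}
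\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $S$ be the sum of $n$ martingale differences in $\R^d$, and let $V$ be a correlation matrix known at time zero. We bound the conditional Kolmogorov distance between $S$ and $N(0,V)$ when the terminal quadratic variation of $S$ is random and lies within $\Delta$ of $V$ entry by entry. The increments must be small relative to $\Delta$; conditionally sub-Gaussian increments of scale $n^{-1/2}$ qualify if $\Delta\gtrsim[\ln(edn)/n]^{1/2}$. If the smallest eigenvalue of $V$ is bounded away from zero, the bound is of order $[\Delta\ln(ed)]^{1/2}+\Delta\ln(ed)\ln(e/\Delta)$, and the first term cannot be improved. For large $d$, the central limit theorem therefore holds when $\Delta\ln d\,\ln\ln d\to0$, and it can fail when $\Delta\ln d\not\to0$. The best earlier condition was $\Delta\ln^3d\to0$. The new condition also suffices for singular $V$ whose off-diagonal entries are bounded away from one. At the sampling scale $\Delta\asymp[\ln(edn)/n]^{1/2}$, it widens the admissible dimension from $\ln d=o(n^{1/7})$ to $\ln d=o(n^{1/3}/\ln^{2/3}n)$, and the exponent $1/3$ is optimal. The optimal condition for unrestricted $V$ is not determined here.

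\bigskip
\noindent\textsc{Keywords.} Berry-Esseen bound; Backward heat equation; Gaussian approximation; Quadratic variation; Vector-valued martingale
\end{abstract}

\maketitle

\section{Introduction}

Consider integrable martingale differences $X_1,\ldots,X_n$ in $\R^d$ with respect to a filtration $\{\F_i\}_{i=0}^n$, where $\F_0$ may be nontrivial. Write
\[
S=\sum_{i=1}^nX_i,\qquad [S]=\sum_{i=1}^nX_iX_i^\top,\qquad \qv{S}=\sum_{i=1}^n\E[X_iX_i^\top\mid\F_{i-1}],
\]
the last whenever second moments exist. Let $V$ be an $\F_0$-measurable positive semidefinite matrix with unit diagonal; any positive diagonal reduces to this case by rescaling the coordinates. Let $T$ have conditional law $N(0,V)$ given $\F_0$. Following \citet{KS22}, we study
\[
\dK(S,T\mid\F_0)=\sup_{r\in\R^d}\big|\PM(S\le r\mid\F_0)-\PM(T\le r\mid\F_0)\big|,
\]
where inequalities between vectors are coordinatewise and the probabilities come from regular conditional distributions. We put $L=\ln(ed)$ and denote the largest absolute entry of a matrix by $\mn{\cdot}$.

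For fixed $d$, the martingale central limit theorem asks only that the increments be small and that $\qv{S}$ or $[S]$ be close to $V$. The question addressed here is how close they must be when $d$ is large. We measure closeness by $\mn{\cdot}$, a norm in which an average of $n$ random matrices can concentrate even if $d$ is exponentially larger than $n$.

Suppose that the quadratic variation is within $\Delta$ of $V$ in this norm, and that the increments are small relative to $\Delta$ in either of the two senses of Theorem~\ref{thm:main}. We show that if $V$ has smallest eigenvalue $\lambda^2>0$, then
\begin{equation}\label{eq:intro}
\dK(S,T\mid\F_0)\le C\sqrt{\Delta L}+C\lambda^{-2}\Delta L\ln(e/\Delta).
\end{equation}
The individual conditional variances may be random and singular, and no mixing is assumed. An example with $V=I_d$ attains the order $\sqrt{\Delta L}$. For $\lambda$ bounded away from zero, this identifies the worst-case error up to a constant in the range $\Delta L\ln^2(eL)\le1$. It also identifies the tolerance at which the Gaussian approximation breaks down as $\Delta\asymp1/L$, up to a factor $\ln(eL)$. If $V$ is possibly singular and its off-diagonal entries are at most $1-\gamma$, we obtain the bound $C\gamma^{-1}[\Delta L\ln(e/\Delta)]^{1/2}$. That bound holds as well for the total variation distance between the positions of the largest coordinates of $S$ and $T$.

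In the scalar case, \citet{HB70} and \citet{Haeusler88} showed that a quadratic variation error of size $\Delta_p$ in $L^p$ contributes $\Delta_p^{p/(2p+1)}$ to the Kolmogorov distance. \citet{Mourrat13} proved that this exponent is optimal. \citet{Bolthausen82} found the exact rates for constant conditional variances, and \citet{McLeish74} based the central limit theorem on $[S]$.

In high dimensions, the bound of \citet{KS22} contains a term $\beta L$, up to a logarithm, where $\beta$ measures the entrywise fluctuation of the \emph{individual} conditional variances. Under conditional heteroskedasticity $\beta$ typically does not tend to zero. The usual way to pass to the aggregated variance is to complete the martingale to one with deterministic quadratic variation. This requires an upper bound on $\qv{S}$ in the positive semidefinite order; see \citet{BO18}, \citet{CMU25}, and \citet{WLKR26}. Remark~1 of \citet{BO18} points out the difficulty of working with the entrywise norm alone.

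The closest result to ours is due to \citet{SS26}, who overcame that difficulty for arbitrary $V=\E\qv{S}$. For increments bounded by a constant multiple of $n^{-1/2}$, their Theorem~2.2 gives a bound of order
\begin{equation}\label{eq:SS}
g\ln(edn)\,n^{-1/2}+(\Delta_p\,g^2L^2)^{p/(2p+1)},\qquad g=\E\|T\|_\infty .
\end{equation}
They prove that the first term is optimal, and they leave open how the second should depend on the dimension. In the setting of \eqref{eq:intro} we have $g^2\asymp L$, so \eqref{eq:SS} requires $\Delta L^3\to0$. Our results lower this power of $L$ from three to one for nonsingular or pairwise separated $V$, and show that no lower power is possible.

For comparison, two Gaussian vectors whose covariances differ by $\Delta$ are within $C\lambda^{-2}\Delta L\ln(e/\Delta)$ of each other \citep{FK21,Lopes22}. This is the second term of \eqref{eq:intro}; \citet{CCKK26} remove its logarithm in the Gaussian case. At the sampling scale $\Delta\asymp\sqrt{L/n}$, the step from $\Delta L^3$ to $\Delta L$ is the step from $L^7=o(n)$ to nearly $L^3=o(n)$. For independent summands with nonsingular covariance, the corresponding step was taken between \citet{CCK17a} and \citet{FK21} and \citet{CCK23}.

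The proof replaces completion by running the heat equation backward. Let $M$ be a continuous martingale with quadratic variation $A$, and let $H_D=\frac12\sum_{j,l}D_{jl}\partial_j\partial_l$. Formally, $\exp(H_{V-A_t})G(M_t)$ is a martingale. The matrix $V-A_t$ may be indefinite, and the exponential series then need not converge. We split $V-A_t$ into a positive semidefinite part and an entrywise small part, and for the latter we keep only about $\ln(1/\Delta)$ terms of the series. The remaining drift is controlled by applying the same identity to the weights that appear in it. We also avoid the worst-case error of the soft maximum used since \citet{CCK13}, which costs a factor $L$. Instead we enclose the maximum between two smooth statistics, whose gap has to be estimated only under the Gaussian law.

\section{Preliminary Results}

In this section $V$ is nonrandom. The letters $C$ and $c$ denote positive universal constants that may change from line to line. We write $[d]=\{1,\ldots,d\}$, $\one$ for the vector of ones, and $\phi,\Phi$ for the standard normal density and distribution function. Let $\lambda^2$ be the smallest eigenvalue of $V$, and define
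\[
\kappa_\gamma=\max_{j}\#\{l:V_{jl}>1-\gamma\},\qquad K=\inf_{0<\gamma\le1}\big(\gamma^{-1}+\ln\kappa_\gamma\big).
\]
Always $1\le K\le L$. If $V_{jl}\le1-\gamma$ for all $j\ne l$ and some $\gamma\in(0,1]$, then $K\le1/\gamma$. In particular, $K\le\lambda^{-2}$. We use Nazarov's inequality \citep[Theorem~1]{CCK17b}: for every $r\in\R^d$ and $t>0$,
\begin{equation}\label{eq:nazarov}
\PM(T\le r+t\one)-\PM(T\le r)\le t(\sqrt{2\ln d}+2).
\end{equation}

For $a>0$ and $x\in\R^d$, let
\[
F_a^+(x)=a\ln\sum_je^{x_j/a},\qquad F_a^-=2F^+_{a/2}-F_a^+,\qquad \pi^a_j(x)=\frac{e^{x_j/a}}{\sum_le^{x_l/a}},
\]
and $q_a(x)=F_a^+(x)-\max x$, where $\max x=\max_jx_j$. Since $F_a^-=a\ln\sum_j\pi_j^ae^{x_j/a}$ and $F^+_{a/2}(x)\ge\max x$,
\begin{equation}\label{eq:bracket}
\max x-q_a(x)\le F_a^-(x)\le\max x\le F_a^+(x)=\max x+q_a(x).
\end{equation}
Define $\varrho(a)=\sup_r\PM\big(|\max(T-r)|\le q_a(T-r)\big)$. The function $q_a$ is invariant under shifts along $\one$, so \eqref{eq:bracket} gives, for all $r$ and $t$,
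\begin{equation}\label{eq:cdf}
\big|\PM(F_a^\pm(T-r)\le t)-\PM(T\le r+t\one)\big|\le\varrho(a).
\end{equation}

The first lemma shows that, under the Gaussian law, the soft maximum is much more accurate than its worst case suggests. Part (i) is the integration by parts used by \citet{Chatterjee05}.

\begin{lemma}\label{lem:gauss}
Let $a>0$, $r\in\R^d$, and $\pi=\pi^a(T-r)$. Then
\begin{enumerate}
\item[(i)] $\E\sum_{j,l}(1-V_{jl})\pi_j\pi_l\le a\sqrt{2L}$;
\item[(ii)] $\varrho(a)\le CKa\sqrt L$;
\item[(iii)] $\varrho(a)\le C\lambda^{-2}a^2L$ if $\lambda>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have $\partial_l\pi^a_j=(\delta_{jl}\pi^a_j-\pi^a_j\pi^a_l)/a$. By Gaussian integration by parts, the left side equals $a\,\E\sum_jT_j\pi_j$, which is at most $a\,\E\max T\le a\sqrt{2L}$.

(ii) Fix $\gamma\in(0,1]$ and note that $\max\pi=e^{-q_a/a}$. If $q_a>a\ln(2\kappa_\gamma)$, the pairs with $V_{jl}>1-\gamma$ carry at most half of the mass $\pi_j\pi_l$. The sum in (i) is then at least $\gamma/2$, which has probability at most $2a\sqrt{2L}/\gamma$. On the complementary event, the inequality defining $\varrho(a)$ forces $|\max(T-r)|\le a\ln(2\kappa_\gamma)$, and \eqref{eq:nazarov} applies.

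(iii) Put $\alpha=a/\lambda$. We may assume $\alpha^2L\le1/8$. Write $T=T'+\lambda\eta$ with $\eta\sim N(0,I_d)$ independent of $T'$, and condition on $T'$. It suffices to show that $\PM(|\max Y|\le q_\alpha(Y))\le C\alpha^2L$ for $Y=\mu+\eta$ and every $\mu\in\R^d$.

For $m\in\mathbb Z$ let $J_m=((m-1)\alpha,m\alpha]$. Suppose that $Y_j=\max Y\in J_m$. Then all $Y_l\le m\alpha$, and
\[
e^{q_\alpha(Y)/\alpha}\le1+eU,\qquad U=\sum_{l\ne j}e^{Y_l/\alpha-m}.
\]
The set $\{t\in J_m:e^{|t|/\alpha}\le1+eU\}$ has length at most $C\alpha e^{-|m|}U$. Indeed, for $m\in\{0,1\}$ its length is at most $\alpha\ln(1+eU)$, and for other $m$ it is empty unless $eU\ge e^{|m|-1}/2$. Integrating first over $Y_j$ and writing $z_l=m\alpha-\mu_l$, we bound the probability in question by
\begin{equation}\label{eq:double}
C\alpha\sum_me^{-|m|}\sum_{j\ne l}\ \sup_{0\le s\le\alpha}\phi(z_j-s)\int_0^\infty e^{-s/\alpha}\phi(z_l-s)\,ds\prod_{i\ne j,l}\Phi(z_i).
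\end{equation}
Let $z_*=1/(2\alpha)$, so that $\phi(z_*)\le1/d$. For $z\in\R$ and $s\ge0$,
\[
\phi(z-s)\le e^{z_*s}\phi(z\wedge z_*)\le Ce^{z_*s}\sqrt L\,\big(1-\Phi(z)+1/d\big).
\]
For $z\le z_*$ the first inequality is immediate. For $z>z_*$ it holds because $y\mapsto\phi(y)e^{z_*y}$ is largest at $z_*$. The second follows from $\phi(z)\le(1+z_+)(1-\Phi(z))$ for $z\le\sqrt{2L}$ and $\phi(z)\le1/d$ otherwise. With $p_i=1-\Phi(z_i)$, the inner sum in \eqref{eq:double} is thus at most $C\alpha L$ times
\[
\sum_{j\ne l}(p_j+1/d)(p_l+1/d)\prod_{i\ne j,l}(1-p_i)\le2+2+1.
\]
Here the terms with two factors $p$, and for fixed $j$ those with the single factor $p_l$, are probabilities of exactly two successes or exactly one success in independent trials.
\end{proof}

Next we introduce the truncated heat operator and the functions to which it is applied. Let $C_1=7000$, and let $C_0\ge5$ be a universal constant to be fixed in Lemma~\ref{lem:test}. Given $\Delta\in(0,1/2]$, set
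\begin{equation}\label{eq:param}
k=\lceil\ln(e/\Delta)\rceil\ge2,\qquad\epsilon=\sqrt{C_0\Delta},\qquad a=20\,\epsilon\sqrt k .
\end{equation}
For a symmetric matrix $D$, define
\[
H_D=\frac12\sum_{j,l}D_{jl}\partial_j\partial_l,\qquad\TT_D=\sum_{m=0}^k\frac{H_D^m}{m!}.
\]
From now on $F^\pm=F_a^\pm$ and $\pi=\pi^a$. We also put
\[
\nu=\tfrac12(\pi^a+\pi^{a/2}),\qquad w_{jl}=\nu_j\nu_l+\delta_{jl}\nu_j,\qquad v=\sum_{j\ne l}\pi_j\pi_l ,
\]
so that $\sum_{j,l}w_{jl}=2$.

Let $b$ be the convolution of $e^{-|u|}/2$ with $\phi$, and let $h(u)=\int_u^\infty b$. Then $b(u+t)\le e^{|t|}b(u)$ for real $t$, and
\begin{equation}\label{eq:bh}
ce^{-|u|}\le b(u)\le Ce^{-|u|},\qquad|h(u)-1\{u\le0\}|\le Cb(u).
\end{equation}

For a real-analytic function $G$ on $\R^d$, let $|G|_x(z)$ be its Taylor series at $x$, in the increment $z$, with all coefficients replaced by their absolute values. We write $\ll$ for coefficientwise inequality between power series. Define
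\[
\psi_x(z)=2\sum_j\nu_j(x)\big(e^{2z_j/a}-1\big).
\]
A finite family $\G$ of analytic functions is called \emph{regular} if for each $x$ there is a power series $g$ in one variable, with nonnegative coefficients, such that
\[
\sum_{G\in\G}|G|_x\ll g\circ\psi_x\quad\text{and}\quad g(1/2)\le e^{C_1k}.
\]
Members of a regular family have bounded derivatives of every order. For $I\in[d]^m$ we write $\partial_I=\partial_{I_1}\cdots\partial_{I_m}$.

\begin{lemma}\label{lem:test}
The constant $C_0$ can be chosen so that the following hold on $\R^d$ whenever $\mn{D}\le\Delta\le1/2$.
\begin{enumerate}
\item[(i)] The families $\{w_{jl}\}_{j,l}$, $\{\pi_j\}_j$, and $\{v\}$ are regular, and each of their members $G$ satisfies $|\TT_DG-G|\le G/2$.
\item[(ii)] If $F\in\{F^+,F^-\}$, $f\in\{b,h\}$, and $G=f(F/\epsilon)$, then $\{G\}$ is regular and $|\TT_DG-G|\le b(F/\epsilon)/2$.
\item[(iii)] If $\G$ is regular, then $\sum_{G\in\G}|\TT_DG|\le2e^{C_1k}$. Moreover, for $m\in\{k-1,k\}$, $s\in\{0,1,2\}$, and $j,l\in[d]$,
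\begin{equation}\label{eq:remainder}
\sum_{G\in\G}\sum_{I\in[d]^s}\Big|\partial_I\partial_j\partial_l\frac{H_D^mG}{m!}\Big|\le\frac{\Delta}{12}\,w_{jl}.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\|G\|_{x,t}=|G|_x(t\one)-|G(x)|$. For $m\ge1$ we have $\sum_{I\in[d]^m}|\partial_IG(x)|\le m!\,t^{-m}\|G\|_{x,t}$. Since $(2m)!/m!\le(2m)^m$, the choice $t=\epsilon\sqrt m$ gives
\begin{equation}\label{eq:term}
\frac{|H_D^mG(x)|}{m!}\le C_0^{-m}\|G\|_{x,\epsilon\sqrt m},\qquad1\le m\le k.
\end{equation}
All these values of $t$ are at most $a/20$, and for such $t$,
\begin{equation}\label{eq:psi}
\psi_x(t\one)\le4.5\,t/a\le1/4.
\end{equation}
Both $\sum_j\pi^a_j(x)(e^{z_j/a}-1)$ and $\sum_j\pi_j^{a/2}(x)(e^{2z_j/a}-1)$ are $\ll\psi_x$. We have the identities
\begin{align*}
F^+(x+z)-F^+(x)&=a\ln\Big(1+\sum_l\pi_l(x)(e^{z_l/a}-1)\Big),\\
\pi_j(x+z)&=\pi_j(x)e^{z_j/a}\Big(1+\sum_l\pi_l(x)(e^{z_l/a}-1)\Big)^{-1},
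\end{align*}
and their analogs at $a/2$. They yield
\begin{equation}\label{eq:major}
|F^\pm|_x-|F^\pm(x)|\ll\frac{2a\psi_x}{1-\psi_x},\qquad|p_j|_x\ll\frac{p_j(x)e^{2z_j/a}}{1-\psi_x}\quad\text{for }p\in\{\pi,\nu\}.
\end{equation}

(i) Let $\chi(y)=(1+y/2)/(1-y)$. By \eqref{eq:major}, $\sum_j|\nu_j|_x\ll\chi\circ\psi_x$ and $\sum_j|\pi_j|_x\ll2\chi\circ\psi_x$. The three families are therefore regular with $g=\chi^2+\chi$, $2\chi$, and $4\chi^2$. By \eqref{eq:psi} and \eqref{eq:major}, each member satisfies $\|G\|_{x,t}\le2G(x)$ for $t\le a/20$. Now sum \eqref{eq:term} over $m$.

(ii) The function $b$ is entire, and $|b(u+it)|\le e^{t^2/2}b(u)$ for real $u,t$ because $\phi$ has this property. Hence $|b(u+\zeta)|\le e^{|\zeta|+|\zeta|^2/2}b(u)$ for complex $\zeta$, and $|h(u+\zeta)-h(u)|$ is at most $|\zeta|$ times this bound. Cauchy's estimate on the circle of radius $2y$ gives
\[
f_u^*(y):=\sum_{m\ge1}\frac{|f^{(m)}(u)|}{m!}\,y^m\le e^{2+4y^2}b(u),\qquad y>0.
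\]
With $u=F(x)/\epsilon$, \eqref{eq:major} shows that $|G|_x\ll g\circ\psi_x$ for
\[
g(y)=f(u)+f_u^*\Big(\frac{2ay}{\epsilon(1-y)}\Big).
\]
Thus $g(1/2)\le1+f_u^*(40\sqrt k)\le e^{C_1k}$. Also, by \eqref{eq:psi}, $\|G\|_{x,\epsilon\sqrt m}\le f_u^*(12\sqrt m)\le e^{C_1m}b(u)$ for $1\le m\le k$. Summing \eqref{eq:term} proves the assertion if $C_0\ge3e^{C_1}$.

(iii) The first assertion follows from \eqref{eq:term} and \eqref{eq:psi}. For the second, let $t=a/20=(C_0\Delta k)^{1/2}$. At $z=t\one$ we have $\partial_j\psi_x\le C\nu_j(x)/a$ and $\partial_j\partial_l\psi_x\le C\delta_{jl}\nu_j(x)/a^2$. Further, $g'+g''\le Cg(1/2)$ on $[0,1/4]$. Therefore $\partial_j\partial_l(g\circ\psi_x)(t\one)\le Ce^{C_1k}a^{-2}w_{jl}(x)$, and for every $N\ge0$,
\[
\sum_{G\in\G}\sum_{I\in[d]^N}|\partial_I\partial_j\partial_lG(x)|\le Ce^{C_1k}a^{-2}N!\,t^{-N}w_{jl}(x).
\]
Take $N=2m+s$ and use $(2m+s)!\le(4k)^s(2m)!$. The left side of \eqref{eq:remainder} is at most
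\[
Ce^{C_1k}\cdot\frac{(\Delta/2)^m(2m)!}{m!\,t^{2m}}\cdot\frac{(4k/t)^s}{a^2}\cdot w_{jl}\le Ce^{C_1k}\,C_0^{-k/2}\,\Delta^{-2}\,w_{jl},
\]
where $C$ does not depend on $C_0$. Since $\Delta^{-3}\le e^{3k}$, this is at most $\Delta w_{jl}/12$ for large $C_0$.
\end{proof}

We close this section with an elementary fact. If $N$ is a scalar continuous local martingale with $|N|\le y$, then $\cos(N/y)\exp(\qv{N}/(2y^2))$ is a positive local martingale. As $\cos1>1/2$,
\begin{equation}\label{eq:cos}
\E\exp\big(\qv{N}_t/(2y^2)\big)\le2 .
\end{equation}

\section{Main Results}

For $\Delta\in(0,1]$, define
\[
\Psi(\Delta)=\min\Big\{\sqrt{\Delta L}+\lambda^{-2}\Delta L\ln(e/\Delta),\ \ K\sqrt{\Delta L\ln(e/\Delta)}\Big\},
\]
where the first entry is infinite if $\lambda=0$. Note that $\Psi(\Delta)\ge\sqrt{\Delta L}$, and that $\Psi(t\Delta)\le t\Psi(\Delta)$ for $1\le t\le1/\Delta$. Let $\iota(x)$ be the smallest index of a largest coordinate of $x$. For random vectors $X$ and $Y$, put
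\[
d_{\iota}(X,Y)=\sup_{r\in\R^d}\frac12\sum_j\big|\PM(\iota(X-r)=j)-\PM(\iota(Y-r)=j)\big|.
\]
Its conditional version is defined through regular conditional distributions.

We first treat continuous martingales. In the next two lemmas $V$ is nonrandom, and $\{\HH_t\}$ is the augmented filtration of a $d$-dimensional Brownian motion $W$. Thus $\HH_0$ is trivial and all martingales are continuous. The process $M$ is an $\R^d$-valued local martingale on $[0,t_0]$, and $A_t=\qv{M}_t$ is its quadratic covariation matrix.

The following lemma is the core of the paper. Without the operator $\TT_D$, the It\^o expansion in its proof is of the kind used in option pricing by \citet{Alos12} and iterated by \citet{AGR20}.

\begin{lemma}\label{lem:key}
Suppose that $\Delta L\le1/2$ and $\mn{A_{t_0}-V}\le\Delta$ a.s. Then, with the parameters \eqref{eq:param}, every regular family $\G$ satisfies
\[
\sum_{G\in\G}\big|\E(\TT_{V-A_{t_0}}G)(M_{t_0})-\E G(M_0+T)\big|\le C\Delta .
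\]
\end{lemma}

\begin{proof}
Define
\[
D_t=\E[V-A_{t_0}\mid\HH_t],\qquad R_t=V-A_t-D_t=\E[A_{t_0}-A_t\mid\HH_t].
\]
Then $D$ is a continuous martingale with $\mn{D_t}\le\Delta$. Also, $R_t$ is positive semidefinite and $R_{t_0}=0$. Let $P_RG(x)=\E G(x+R^{1/2}\eta)$ with $\eta\sim N(0,I_d)$, and set
\[
Y_t^G=(P_{R_t}\TT_{D_t}G)(M_t).
\]
The derivative of $P_RG$ with respect to $R$ in a direction $D'$ is $H_{D'}P_RG$, and all the operators involved commute. The sum defining $\TT_D$ therefore telescopes:
\begin{equation}\label{eq:telescope}
\begin{aligned}
\frac{d}{ds}\Big|_{s=0}P_{R-sD'}\TT_{D+sD'}G&=-H_{D'}P_R\frac{H_D^k}{k!}G,\\
\frac{d^2}{ds^2}\Big|_{s=0}P_{R-sD'}\TT_{D+sD'}G&=H_{D'}^2P_R\Big(\frac{H_D^k}{k!}-\frac{H_D^{k-1}}{(k-1)!}\Big)G.
\end{aligned}
\end{equation}
Apply It\^o's formula to $(x,A,D)\mapsto P_{V-A-D}\TT_DG(x)$. To stay in the interior of the positive semidefinite cone, first replace $V$ in this map by $V+\theta I_d$, and then let $\theta\downarrow0$; all the integrands converge boundedly. The second-order term in $x$ cancels the first-order term in $A$. Writing $G_t^{(m)}=P_{R_t}H_{D_t}^mG/m!$, we find that $Y^G$ is a local martingale plus a process $\Theta^G$ with $\Theta_0^G=0$ and
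\begin{align*}
d\Theta_t^G={}&-\frac12\sum_{i,j,l}\partial_i\partial_j\partial_lG_t^{(k)}(M_t)\,d\qv{M_i,D_{jl}}_t\\
&+\frac18\sum_{i,i',j,l}\partial_i\partial_{i'}\partial_j\partial_l\big(G_t^{(k)}-G_t^{(k-1)}\big)(M_t)\,d\qv{D_{ii'},D_{jl}}_t .
\end{align*}

Let $\tau_{jl}=A_{jj}+\qv{D_{jl}}$. By the Kunita--Watanabe inequality,
\[
2|d\qv{M_i,D_{jl}}|\le d\tau_{ij}+d\tau_{jl},\qquad2|d\qv{D_{ii'},D_{jl}}|\le d\tau_{ii'}+d\tau_{jl}.
\]
The symmetry of partial derivatives and \eqref{eq:remainder} now give
\begin{equation}\label{eq:drift}
\sum_{G\in\G}|d\Theta_t^G|\le\frac{\Delta}{12}\,d\Lambda_t,\qquad\Lambda_t:=\sum_{j,l}\int_0^t(P_{R_s}w_{jl})(M_s)\,d\tau_{jl}(s).
\end{equation}
Let $\sigma=t_0\wedge\inf\{t:\max_{j,l}\tau_{jl}(t)\ge3\}$. The stochastic integrals that occur below have bounded brackets up to time $\sigma$, and so they have mean zero.

\begin{claim}
$\E\Lambda_\sigma\le36$.
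\end{claim}

\begin{proof}[Proof of the claim]
Write $Y^{jl}$ and $\Theta^{jl}$ for the processes associated with $G=w_{jl}$. By Lemma~\ref{lem:test}(i),
\[
\tfrac12(P_{R_t}w_{jl})(M_t)\le Y_t^{jl}\le\tfrac32(P_{R_t}w_{jl})(M_t),
\]
and hence $\sum_{j,l}Y^{jl}\le3$. The family $\{w_{jl}\}$ is itself regular, so \eqref{eq:drift} applies to it. Integration by parts yields
\begin{align*}
\tfrac12\E\Lambda_\sigma&\le\E\sum_{j,l}\int_0^\sigma Y^{jl}\,d\tau_{jl}
=\E\sum_{j,l}Y^{jl}_\sigma\tau_{jl}(\sigma)-\E\sum_{j,l}\int_0^\sigma\tau_{jl}\,d\Theta^{jl}\\
&\le9+\tfrac14\E\Lambda_\sigma .
\end{align*}
Since $\Lambda_\sigma\le6d^2$, the last term is finite and can be subtracted.
\end{proof}

It follows that $\sum_G|\E Y_\sigma^G-Y_0^G|\le3\Delta$. Because $A_{jj}\le2$, the event $\{\sigma<t_0\}$ requires $\qv{D_{jl}}_{t_0}\ge1$ for some $j,l$. By \eqref{eq:cos} and $d^2\le e^{1/\Delta}$, its probability is at most $2\exp(1/\Delta-1/(2\Delta^2))$. Lemma~\ref{lem:test}(iii) gives $\sum_G|Y_t^G|\le2e^{C_1k}\le C\Delta^{-C_1}$. Hence $\sum_G|\E Y^G_{t_0}-\E Y^G_\sigma|\le C\Delta$.

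We have $Y^G_{t_0}=(\TT_{V-A_{t_0}}G)(M_{t_0})$, so it remains to compare $Y_0^G$ with $P_VG(M_0)$. These are the values at $s=1$ and $s=0$ of $(P_{V-sD_0}\TT_{sD_0}G)(M_0)$, and $V-sD_0=(1-s)V+sR_0$ is positive semidefinite. By the first line of \eqref{eq:telescope} and \eqref{eq:remainder}, the absolute values of the derivatives in $s$, summed over $G$, are at most $\Delta$.
\end{proof}

\begin{lemma}\label{lem:cont}
Let $M_0=0$, $\Delta\in(0,1]$, and $p=\PM(\mn{A_{t_0}-V}>\Delta)$. Then
\[
\dK(M_{t_0},T)\le C\Psi(\Delta)+p .
\]
If $V_{jl}\le1-\gamma$ for all $j\ne l$ and some $\gamma\in(0,1]$, then also
\[
d_\iota(M_{t_0},T)\le C\gamma^{-1}\sqrt{\Delta L\ln(e/\Delta)}+p.
\]
\end{lemma}

\begin{proof}
Assume first that $p=0$ and $\Delta L\le1/2$. Fix $r$, and apply Lemma~\ref{lem:key} to $M-r$ throughout.

Let $F\in\{F^+,F^-\}$, $u_M=F(M_{t_0}-r)/\epsilon$, and $u_T=F(T-r)/\epsilon$. Lemma~\ref{lem:test}(ii), with $f=b$ and then $f=h$, gives
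\[
\tfrac12\E b(u_M)\le\E b(u_T)+C\Delta,\qquad|\E h(u_M)-\E h(u_T)|\le\tfrac12\E b(u_M)+C\Delta .
\]
By \eqref{eq:nazarov} and \eqref{eq:cdf}, $u_T$ falls in any interval of unit length with probability at most $C(\epsilon\sqrt L+\varrho(a))$. Together with \eqref{eq:bh}, this shows that
\[
|\PM(u_M\le0)-\PM(u_T\le0)|\le C\,\E b(u_T)+C\Delta\le C\big(\sqrt{\Delta L}+\varrho(a)\big).
\]
By \eqref{eq:cdf} we may replace $\PM(u_T\le0)$ here by $\PM(T\le r)$. By \eqref{eq:bracket}, $\PM(M_{t_0}\le r)$ lies between the two values of $\PM(u_M\le0)$ that correspond to $F^+$ and $F^-$. Since $a^2\le C\Delta\ln(e/\Delta)$, the first assertion follows from Lemma~\ref{lem:gauss}(ii) and (iii).

For the second assertion let $\mn{D}\le\Delta$. Then $\sum_j\TT_D\pi_j=1$ and $0\le\TT_D\pi_j\le\frac32\pi_j$, so
\[
\sum_j\big|\TT_D\pi_j-1\{\iota=j\}\big|=2\sum_{j\ne\iota}\TT_D\pi_j\le3(1-\max\pi)\le3v .
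\]
This includes the case $D=0$. Lemma~\ref{lem:key} for the family $\{\pi_j\}$ therefore gives
\[
\sum_j|\PM(\iota(M_{t_0}-r)=j)-\PM(\iota(T-r)=j)|\le3\E v(M_{t_0}-r)+3\E v(T-r)+C\Delta .
\]
The same lemma for $\{v\}$ gives $\E v(M_{t_0}-r)\le2\E v(T-r)+C\Delta$. Finally, $\E v(T-r)\le a\sqrt{2L}/\gamma$ by Lemma~\ref{lem:gauss}(i).

For general $p$ we stop and extend the martingale, much as \citet{BO18} and \citet{SS26} do. We may assume $\Delta L\le1/4$, since otherwise both bounds are trivial. Let $\mathcal C$ be the set of symmetric matrices $Q$ such that $V-Q$ is within entrywise distance $\Delta$ of a positive semidefinite matrix. This set is closed, contains $0$, and contains $Q'$ whenever $Q'\preceq Q\in\mathcal C$. Let $\tau=t_0\wedge\inf\{t:A_t\notin\mathcal C\}$. Then $A_\tau\in\mathcal C$, and $\tau=t_0$ on $\Omega_0=\{\mn{A_{t_0}-V}\le\Delta\}$.

Using a countable dense subset of the positive semidefinite cone, choose an $\HH_{t_0}$-measurable $R\succeq0$ with $\mn{V-A_\tau-R}\le2\Delta$ and $R=0$ on $\Omega_0$. The martingale
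\[
M_{t\wedge\tau}+R^{1/2}(W_{t\vee t_0}-W_{t_0}),\qquad0\le t\le t_0+1,
\]
falls under the case already treated, with $2\Delta$ in place of $\Delta$. Its terminal value equals $M_{t_0}$ on $\Omega_0$.
\end{proof}

We now return to the setting of the introduction, where $V$, and hence $\lambda$, $K$, and $\Psi$, are $\F_0$-measurable. Let $X^*=\max_i\|X_i\|_\infty$.

\begin{theorem}\label{thm:main}
Let $\Delta\in(0,1]$, and define $p$ in either of the following ways.
\begin{enumerate}
\item[(a)] With no further assumption, let $\delta=\Delta/\sqrt{\ln(ed/\Delta)}$ and
\[
p=\PM\big(\mn{[S]-V}>\Delta\mid\F_0\big)+\E\big[(X^*/\delta-1)_+\mid\F_0\big].
\]
\item[(b)] Suppose that, for some constant $B\ge1$, $\E[\exp(nX_{ij}^2/B^2)\mid\F_{i-1}]\le2$ a.s.\ for all $i,j$, and that $\Delta\ge B^2\sqrt{\ln(edn)/n}$. Let
\[
p=\PM\big(\mn{\qv{S}-V}>\Delta\mid\F_0\big).
\]
\end{enumerate}
Then, for a universal constant $C$,
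\begin{equation}\label{eq:main}
\dK(S,T\mid\F_0)\le C\Psi(\Delta)+p\quad\text{a.s.}
\end{equation}
If in addition $V_{jl}\le1-\gamma$ for all $j\ne l$ and some $\gamma\in(0,1]$, then
\[
d_\iota(S,T\mid\F_0)\le C\gamma^{-1}\sqrt{\Delta L\ln(e/\Delta)}+p\quad\text{a.s.}
\]
\end{theorem}

\begin{proof}
In case (a) let $\xi_i=X_i$. In case (b) let $\Sigma_i=\E[X_iX_i^\top\mid\F_{i-1}]$, $\Sigma_{n+1}=0$, and $\xi_i=(X_i,\Sigma_{i+1})$. Consider the regular conditional law of $(\xi_1,\ldots,\xi_n)$ given $\F_0$. Almost surely, under this law the $X_i$ are martingale differences for the filtration generated by the $\xi_i$. In case (b) they keep their conditional variances $\Sigma_i$ and their exponential moment bounds. These facts follow by testing against a countable generating class of events. We may thus assume that $\F_0$ is trivial.

We embed the martingale in a Brownian filtration by conditional expectations, as in \citet{Bass83}. Realize each $\xi_i$, with the correct conditional law, as a measurable function of $\xi_1,\ldots,\xi_{i-1}$ and $W_i-W_{i-1}$. Put $M_t=\E[S\mid\HH_t]$ for $0\le t\le n$. Then $M_0=0$ and $M_n=S$, and for $t\in(i-1,i]$,
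\[
N_t:=M_t-M_{i-1}=\E[X_i\mid\HH_t].
\]
We may assume that $\Delta L$ is smaller than any given universal constant. By Lemma~\ref{lem:cont}, it suffices to prove
\begin{equation}\label{eq:transfer}
\PM\big(\mn{A_n-V}>C\Delta\big)\le p+C\Delta .
\end{equation}

\emph{Case} (a). Let $Z_t=\int_0^t(N\,dM^\top+dM\,N^\top)$. By It\^o's formula,
\begin{equation}\label{eq:ibp}
\sum_{m<i}X_mX_m^\top+N_tN_t^\top=A_t+Z_t,\qquad t\in(i-1,i].
\end{equation}
We have $\|N_t\|_\infty\le\delta+\E[(X^*-\delta)_+\mid\HH_t]$. By Doob's inequality, the event
\[
\Omega_1=\Big\{\mn{[S]-V}\le\Delta,\ \sup_t\|N_t\|_\infty\le2\delta\Big\}
\]
has probability at least $1-p$. On $\Omega_1$, up to the first time $\mn{Z}$ reaches $22\Delta\le1$, \eqref{eq:ibp} gives $A_{jj}\le7$ for all $j$. Up to that time, therefore,
\[
\qv{Z_{jl}}\le8\delta^2(A_{jj}+A_{ll})\le112\delta^2.
\]
The exponential inequality for continuous local martingales now yields
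\[
\PM\big(\Omega_1\cap\{\mn{Z_n}\ge22\Delta\}\big)\le2d^2\exp\Big(-\frac{(22\Delta)^2}{224\,\delta^2}\Big)\le\Delta .
\]
Since $A_n=[S]-Z_n$, \eqref{eq:transfer} follows.

\emph{Case} (b). Let $t=\ln(edn)$. If $t^3>n$, then $t\le L+3\ln t$, so that $t\le CL$ and $\Delta L\ge c$. We may therefore assume $t^3\le n$.

Work conditionally on $\HH_{i-1}$, and let $N'=\sqrt nN_j/B$ on $(i-1,i]$. Doob's inequality gives $\PM(\sup|N'|>y^{1/4})\le2e^{-\sqrt y}$ for $y>0$. Applying \eqref{eq:cos} to $N'$ stopped when $|N'|$ reaches $y^{1/4}$, we obtain
\[
\PM\big(n(A_i-A_{i-1})_{jj}/B^2>y\mid\HH_{i-1}\big)\le4e^{-\sqrt y/2}.
\]
An off-diagonal entry of $A_i-A_{i-1}$ is bounded in absolute value by the larger of the two corresponding diagonal entries. Also, $\E[A_i-A_{i-1}\mid\HH_{i-1}]=\Sigma_i$. For fixed $j,l$ and a fixed sign, the variables
\[
\zeta_i=\pm n(A_i-A_{i-1}-\Sigma_i)_{jl}/B^2
\]
are thus martingale differences with $\E[\zeta_i^2\exp(|\zeta_i|^{1/2}/4)\mid\HH_{i-1}]\le C$.

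Let $\zeta_i'=\zeta_i1\{\zeta_i\le(12t)^2\}$ and $\theta=\sqrt{t/n}/48\le1/(48t)$. Then $\E[\zeta_i'\mid\HH_{i-1}]\le0$ and $\theta\zeta_i'\le|\zeta_i|^{1/2}/4$, which implies $\E[e^{\theta\zeta_i'}\mid\HH_{i-1}]\le e^{C\theta^2}$. Hence $\PM(\sum_i\zeta_i'>C\sqrt{nt})\le e^{-3t}$ for large $C$. Moreover, $\PM(\zeta_i\ne\zeta_i'\text{ for some }i)\le Cne^{-3t}$. A union bound over $j$, $l$, and the sign shows that
\[
\mn{A_n-\qv{S}}\le CB^2\sqrt{t/n}\le C\Delta
\]
outside an event of probability at most $Cd^2ne^{-3t}\le C\Delta$. This proves \eqref{eq:transfer}.
\end{proof}

Part (a) gives a high-dimensional form of the theorem of \citet{McLeish74}.

\begin{corollary}\label{cor:clt}
Consider a triangular array in which $d$ and $V$ may depend on $n$, and suppose that $K$ is bounded. Let $\ell=L\ln(eL)$. If $\ell\,\mn{[S]-V}\to0$ in probability and $\ell\sqrt L\,\E X^*\to0$, then $\dK(S,T\mid\F_0)\to0$ in probability.
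\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main}(a) with $\Delta=\varepsilon_n/\ell$. Then $\Delta L\ln(e/\Delta)\le C\varepsilon_n\ln(e/\varepsilon_n)$ and $1/\delta\le C\ell\sqrt{L\ln(e/\varepsilon_n)}/\varepsilon_n$. If $\varepsilon_n\to0$ slowly enough, then $\Psi(\Delta)\to0$ and $\E p\to0$.
\end{proof}

Finally, we show that the leading term in \eqref{eq:intro} is attained. The construction freezes a coordinate when it is just below a threshold. A device of this kind is used in dimension one by \citet{Mourrat13}.

\begin{proposition}\label{prop:lower}
Let $\Delta=m/n$ for a positive integer $m$, with $\Delta L\le1/2$, and let $T\sim N(0,I_d)$. There are martingale differences satisfying the exponential moment bound of Theorem~\ref{thm:main}(b) with $B^2=3$, for which
\[
\mn{\qv{S}-I_d}\le\Delta\ \text{ a.s.},\qquad\PM(\qv{S}\ne I_d)\le C\sqrt{\Delta L},\qquad\dK(S,T)\ge c\sqrt{\Delta L}.
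\]
\end{proposition}

\begin{proof}
Define $u$ by $1-\Phi(u)=1/(4d)$, so that $u\asymp\sqrt L$ and $\phi(u)\asymp\sqrt L/d$. Let $\eta_{ij}$ be independent $N(0,1/n)$ variables, and put
\[
T_j=\sum_{i\le n}\eta_{ij},\qquad Y_j=\sum_{i\le n-m}\eta_{ij},\qquad J=(u-\sqrt\Delta,u].
\]
Set $X_{ij}=\eta_{ij}$ for $i\le n-m$ and $X_{ij}=\eta_{ij}1\{Y_j\notin J\}$ for $i>n-m$. Then $\qv{S}$ is diagonal with entries $1-\Delta1\{Y_j\in J\}$.

Since $u^2\Delta\le C$, the density of $Y_j\sim N(0,1-\Delta)$ on $J$ is comparable to $\phi(u)$. Thus $\PM(Y_j\in J)\asymp\sqrt{\Delta L}/d$, which gives the second assertion. If $Y_j\notin J$, then $S_j=T_j$. If $Y_j\in J$, then $S_j\le u$, whereas $T_j>u$ with conditional probability at least $1-\Phi(1)$. Hence $\PM(S_j\le u)\ge\Phi(u)+c\sqrt{\Delta L}/d$. The coordinates are independent, and so
\[
\PM(S\le u\one)-\PM(T\le u\one)\ge c\,\Phi(u)^{d-1}\sqrt{\Delta L}\ge\tfrac34c\sqrt{\Delta L}.\qedhere
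\]
\end{proof}

\begin{remark*}
For simplicity, let $\F_0$ be trivial in these remarks.

\smallskip
\noindent(1) We have $\Delta L\ln(e/\Delta)\le\Delta L\ln(eL)+\sqrt{\Delta L}$. If $K$ is bounded, it follows that $\Psi(\Delta)\to0$ whenever $\Delta L\ln(eL)\to0$. If $\Delta L\ln^2(eL)\le1$, then $\Psi(\Delta)\le C\lambda^{-2}\sqrt{\Delta L}$. By Proposition~\ref{prop:lower}, the condition $\Delta L\to0$ cannot be dispensed with, and the latter bound has the exact order when $\lambda$ is bounded away from zero.

\smallskip
\noindent(2) Let $\Delta_s$ be the $L^s$ norm of $\mn{\qv{S}-V}$, where $1\le s<\infty$, and let $y=(\Delta_sL)^{s/(2s+1)}$. If $\Delta=y^2/L$ is admissible in Theorem~\ref{thm:main}(b), Markov's inequality gives
\[
\dK(S,T)\le Cy+C\lambda^{-2}y^2\ln(eL/y^2).
\]
The leading term is the scalar Heyde--Brown term with $\Delta_s$ replaced by $\Delta_sL$, where \eqref{eq:SS} has $\Delta_sL^3$. In Proposition~\ref{prop:lower} we have $y\le C\sqrt{\Delta L}$, so this term is attained for every $s$.

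\smallskip
\noindent(3) Assume the exponential moment bound of Theorem~\ref{thm:main}(b) with $B$ fixed. Suppose that $\mn{\qv{S}-V}\le C\sqrt{\ln(edn)/n}$ with probability $1-O(n^{-1/4})$, as happens when the entries of $\qv{S}$ obey a Hoeffding-type inequality. If $K$ is bounded, then $\dK(S,T)\to0$ provided $L^3\ln^2n=o(n)$, while \eqref{eq:SS} requires $L^7=o(n)$ when $g^2\asymp L$. If $\lambda$ is bounded away from zero, $d\ge n$, and $L^3\ln^4n\le n$, then
\[
\dK(S,T)=O\big([\ln(ed)]^{3/4}n^{-1/4}\big).
\]
For $B^2\ge3$, Proposition~\ref{prop:lower} shows that this order is attained within the class, and that convergence can fail when $L\asymp n^{1/3}$.

\smallskip
\noindent(4) Two-sided rectangles are covered by applying the theorem to $(S,-S)$. If $|V_{jl}|\le1-\gamma$ for $j\ne l$, the doubled matrix has $K\le1/\gamma$. Clusters of highly correlated coordinates are allowed as well: they enter $K$ only through the logarithm of their size.

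\smallskip
\noindent(5) Three points are not settled here.

First, we do not know whether the factor $\ln(eL)$ in the sufficient condition can be removed.

Second, when the quadratic variation error is much smaller than $\sqrt{\ln(edn)/n}$, our rate in $n$ remains of order $n^{-1/4}$ up to logarithms, and \eqref{eq:SS} can be better.

Third, for unrestricted $V$ we only have $K\le L$. Then \eqref{eq:main} gives $[\Delta L^3\ln(e/\Delta)]^{1/2}$, which does not improve on \eqref{eq:SS}. Some restriction on $V$ is needed for the tolerance $1/L$, even between Gaussian vectors. To see this, take independent standard normal variables $\eta_j$ and $\eta_{jl}$, $j,l\le\sqrt d$, and let $T_{jl}=\eta_j$ and $S_{jl}=\eta_j+\sqrt\Delta\,\eta_{jl}$. With probability tending to one, $\max S$ exceeds $\max T$ by at least $c\sqrt{\Delta L}$, while $\max T$ fluctuates on the scale $L^{-1/2}$. The approximation thus fails if $\Delta L^2\to\infty$. For unrestricted $V$, the critical power of $L$ therefore lies between two and three.
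\end{remark*}

\end{document}
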